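\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\GE}{\mathrm{GE}}

\title{A Short Proof and a Correction of the Generalization Bound\\
for Adversarially Robust Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wen, Li and Jia bound the generalization error of an adversarially robust
Neural Network (NN) by a margin term plus a covering term. The margin term is
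evaluated at a quantity $u_{\min}$ built from the smallest singular values of
the weight matrices, and their theorem asserts that $u_{\min}$ is a lower bound
on margins. We give a short proof of the inequality, with the original
constants, for all robust classifiers at once and every valid margin lower
bound. The proof places the loss between two indicator functions and then uses
one variance computation and McDiarmid's inequality. For a network fixed before
sampling, we also obtain the inequality with $u_{\min}$ itself. The rest of the
original statement is false, so it cannot be proved in full: $u_{\min}$ need not
bound the margins of a ReLU network, and if the network depends on the sample,
the inequality with $u_{\min}$ can fail with probability one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Small perturbations of an input can change the prediction of a NN
\citep{Szegedy2014}, and adversarial training \citep{Madry2018} tries to
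prevent this by making the prediction constant near each input. This property
is called adversarial robustness (AR). \citet{Wen2020} study AR as a form of
regularization. Their main theorem (Theorem~3.1 there) bounds the
generalization error (GE) of a robust NN under the ramp loss. Its proof first
estimates margins through the linear pieces of the network, and then follows
the algorithmic robustness argument of \citet{Xu2012}.

That theorem makes two assertions: an inequality for the GE in terms of a
spectral quantity $u_{\min}$, and a claim that $u_{\min}$ is a lower bound on
margins near the training sample. It can also be read in two ways. As printed,
it introduces the network before the sample. In its applications, the network is
trained on the sample. We settle both assertions under both readings.

\paragraph{Key results.}
For a fixed network, the printed inequality follows from Hoeffding's inequality
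(Theorem~\ref{thm:main}(a)). For trained networks, it holds with any valid
margin lower bound, and so with $u_{\min}$ whenever $u_{\min}$ is one
(Theorem~\ref{thm:main}(b)). The short proof of this statement is our main
result. The qualification is necessary: the claim about $u_{\min}$ is false
(Example~\ref{ex:small}), and so is the unqualified inequality for trained
networks (Theorem~\ref{thm:counter}).

\paragraph{Implications.}
The covering term reflects the fact that a robust classifier can choose only one
label per covering ball. The margin term has to be supplied separately, since
the smallest singular values of a ReLU network do not control it. These
conclusions concern the theorem of \citet{Wen2020} and do not bear on their
experimental measurements.

\subsection{AR reduces the GE to the frequencies of two sets}

\emph{Two sets enclose the loss.}
Attach to each covering ball the label predicted at its center. The labelled
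balls form a set $B$, and those that contain a training input form a set
$A\subseteq B$. The loss equals one outside $B$ and is small on $A$. No training
example lies in $B\setminus A$. It therefore suffices to compare the
probabilities of $A$ and $B$ with their common empirical frequency.

\emph{Both sets occupy few bins of one histogram.}
With $K$ balls, each set consists of at most $K$ (cell, label) pairs. The
histogram of $m$ examples over all such pairs has mean squared Euclidean error
at most $1/m$. Cauchy--Schwarz then gives the rate $\sqrt{K/m}$, whatever the
number of labels.

\subsection{Outline and contributions}

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:bound} states the
bound, and Section~\ref{sec:spectral} examines $u_{\min}$.
Appendix~\ref{app:related} discusses related works. The whole proof of the bound
is in Appendix~\ref{app:main}, and the results on $u_{\min}$ are proved in
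Appendix~\ref{app:spectral}.

\paragraph{Contributions.}
\begin{itemize}[noitemsep]
\item We prove the GE bound without Jacobians, linear regions, singular value
interlacing or a monotonicity assumption. We also avoid the oscillation
estimate, the conditional-mean decomposition and the multinomial inequality of
the algorithmic robustness argument.
\item We allow a covering ball to contain examples with different labels, at no
cost in the constants. The original argument does not handle this case.
\item We disprove the remaining assertions of the original theorem, show that
the corrected margin term is optimal, and give a spectral margin bound that is
valid for leaky ReLU networks of full row rank.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We follow the setting of \citet{Wen2020}. Let $\ca Z=\ca X\times\ca Y$, where
$\ca X\subseteq\bb R^d$ is a Borel set and $\ca Y$ is a finite set of at least
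two labels. The sample $S_m=\{(\bv x_j,y_j)\}_{j=1}^m$ is drawn i.i.d.\ from a
distribution $\mu$ on $\ca Z$, and $\mu_m$ is its empirical distribution. An
\emph{example} is a point in the support of $\mu$. Almost surely $S_m$ consists
of examples, and we assume that it does. Vector norms are Euclidean, logarithms
are natural, and $r_+=\max\{r,0\}$.

A \emph{classifier} is a measurable map $T:\bb R^d\to\bb R^{\ca Y}$. Its
prediction $\hat y(\bv x)$ is a label of largest score, with ties broken by any
fixed rule. A NN is a classifier of the form
\[
  T\bv x=\bv W_L\,g(\bv W_{L-1}\cdots g(\bv W_1\bv x)),
\]
where $g$ is ReLU or max pooling unless stated otherwise.\footnote{The
definition in \citet{Wen2020} also applies $g$ to the output, while their proof
takes the last layer to be linear. Theorem~\ref{thm:main} covers both
conventions. Our counterexamples have nonnegative scores, so a final ReLU does
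not change them.}

\begin{definition}[Margin, ramp loss and GE]
The margin of a score vector $\bv s$ at a label $y$ is
$\ca M(\bv s,y)=s_y-\max_{y'\ne y}s_{y'}$. For $\gamma>0$, the ramp loss of $T$
is
\[
  \ell(\bv x,y)=\min\bigl\{1,\,(1-\ca M(T\bv x,y)/\gamma)_+\bigr\}.
\]
We write $R=\int\ell\,d\mu$, $R_m=\int\ell\,d\mu_m$ and $\GE(T)=|R-R_m|$.
\end{definition}

\begin{definition}[Cover]
An $\epsilon$-cover consists of points $\bv c_1,\dots,\bv c_K\in\ca X$, fixed
before sampling, such that the balls
$\{\bv x\in\ca X:\|\bv x-\bv c_i\|\le\epsilon\}$ cover $\ca X$. A ball is
\emph{occupied} if it contains a training input.
\end{definition}

The original theorem assumes that $\ca Z$ is a $k$-dimensional manifold with an
$\epsilon$-cover of size $(C_{\ca X}/\epsilon)^k$. The input components of its
centers form a cover in our sense, with $K\le(C_{\ca X}/\epsilon)^k$. We use
nothing else about the manifold.

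\begin{definition}[Adversarial robustness]
$T$ is \emph{$\epsilon_0$-robust} if $\ca M(T\bv x',\hat y(\bv x))\ge0$ whenever
$\bv x\in\ca X$ and $\|\bv x'-\bv x\|\le\epsilon_0$.
\end{definition}

\begin{definition}[Margin lower bound]
\label{def:lower}
A number $u\ge0$ is a \emph{margin lower bound} for $T$ and $S_m$ if no example
$(\bv x,y)$ with $\bv x$ in an occupied ball has $\ca M(T\bv x,y)\in[0,u)$.
\end{definition}

Any nonnegative lower bound on the margins of all examples in occupied balls
qualifies. The definition is more permissive, since it allows misclassified
examples with arbitrary negative margins.

\begin{definition}[Spectral quantity]
The \emph{decision boundary} is the set of points of $\bb R^d$ at which at least
two labels attain the largest score. Let $v(\bv x)$ be the distance from $\bv x$
to it, and let $v_{\min}$ be the infimum of $v$ over the occupied balls. For a
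NN, let $\sigma^i_{\min}$ be the smallest singular value of $\bv W_i$, let
$\bv w_y$ be row $y$ of $\bv W_L$, and put
\begin{equation}
\label{eq:umin}
  u_{\min}=\min_{y\ne y'}\|\bv w_y-\bv w_{y'}\|\cdot
  \prod_{i=1}^{L-1}\sigma^i_{\min}\cdot v_{\min}.
\end{equation}
\end{definition}

\section{The generalization bound under AR}
\label{sec:bound}

The original theorem has one more hypothesis. Our proof does not use it, and we
record it because our counterexamples must satisfy it.

\begin{assumption}[Monotony]
\label{asp:mono}
For each example $(\bv x,y)$, the margin $\ca M(T\,\cdot\,,y)$ decreases along
the segment from $\bv x$ to its nearest point on the decision boundary.
\end{assumption}

For an $\epsilon_0$-robust NN that satisfies this assumption, \citet{Wen2020}
assert that \eqref{eq:bound} below holds with $u=u_{\min}$ with probability at
least $1-\eta$, and that $u_{\min}$ bounds the margins in occupied balls from
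below.

\begin{theorem}
\label{thm:main}
Fix an $\epsilon$-cover of size $K\le(C_{\ca X}/\epsilon)^k$. Let
$\epsilon_0\ge\epsilon$, $\gamma>0$ and $\eta\in(0,1)$, and consider the
inequality
\begin{equation}
\label{eq:bound}
  \GE(T)\le\max\Bigl\{0,1-\frac u\gamma\Bigr\}
  +\sqrt{\frac{2\log(2)\,C_{\ca X}^k}{\epsilon^km}+\frac{2\log(1/\eta)}m}.
\end{equation}
\begin{enumerate}[(a)]
\item If the classifier $T$ is fixed before sampling, then with probability at
least $1-\eta$, \eqref{eq:bound} holds for every $u$. For a NN, this includes
$u=u_{\min}$.
\item With probability at least $1-\eta$, \eqref{eq:bound} holds simultaneously
for every $\epsilon_0$-robust classifier $T$ and every margin lower bound $u$
for $T$ and $S_m$. In particular, $T$ and $u$ may depend on the sample.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Robustness enters it only through the
following deterministic lemma. Let the \emph{cell} $C_i$ consist of the points
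of the $i$th ball that lie in no earlier ball. The sets $C_i\times\{y\}$, which
we call \emph{bins}, partition $\ca Z$. Put
\[
  \Delta=\max\bigl\{|\mu(E)-\mu_m(E)|:
  E\text{ is a union of at most $K$ bins}\bigr\}.
\]
This quantity depends on the sample but not on the classifier.

\begin{lemma}
\label{lm:two}
If $T$ is $\epsilon_0$-robust with $\epsilon_0\ge\epsilon$, and $u$ is a margin
lower bound, then $\GE(T)\le(1-u/\gamma)_++\Delta$.
\end{lemma}

\section{Analysis of margins and singular values}
\label{sec:spectral}

We now show that the assertions omitted from Theorem~\ref{thm:main} are false.
Both counterexamples use the planar set $D=\{(a,b):a_+=b_+\}$, which is the
union of the ray $a=b\ge0$ and the quadrant $a,b\le0$. Its unique nearest point
to $(1,0)$, and also to $(0,1)$, is $(\frac12,\frac12)$, at distance $1/\sqrt2$.

\subsection{Inactive units break the spectral margin bound}

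\begin{example}
\label{ex:small}
Let $\mu$ be uniform on $\ca X=\{(1,0,-t):1\le t\le2\}$, with label $1$, and let
\[
  \bv W_1=\bv I_3,\qquad
  \bv W_2=\begin{pmatrix}1&0&4\\0&1&0\end{pmatrix},\qquad g=\mathrm{ReLU}.
\]
Within distance $1$ of $\ca X$ the third hidden unit vanishes, so there
$T\bv x=((x_1)_+,(x_2)_+)$ and the decision boundary agrees with $D\times\bb R$.
Thus $v_{\min}=1/\sqrt2$ and $T$ is $\frac12$-robust. The margin falls linearly
from $1$ to $0$ on the way to the nearest boundary point, so
Assumption~\ref{asp:mono} holds. Every example has margin $1$, but
$u_{\min}=\sqrt{18}/\sqrt2=3$.
\end{example}

The example locates the error in Appendix~C of \citet{Wen2020}. There the slope
of the margin toward the boundary is bounded below by
$\min_{y\ne y'}\|\bv w_y-\bv w_{y'}\|\prod_i\sigma^i_{\min}$. However, inactive
units discard coordinates of $\bv w_y-\bv w_{y'}$. Here they turn $(1,-1,4)$
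into $(1,-1,0)$, and the slope is $\sqrt2$ rather than $\sqrt{18}$.

Inactive units can also inflate the singular values themselves.

\begin{lemma}
\label{lm:pad}
Let $F(\bv h)=\bv Vg(\bv A_r\cdots g(\bv A_1\bv h))$ be a ReLU NN with $r\ge1$
and $\bv A_i\in\bb R^{n\times n}$. For every $\Lambda>0$ there is a ReLU NN $T$
on $\bb R^n\times\bb R^n$ with $T(\bv x,\bv x')=F(\bv x_+)$, whose last matrix
is $(\bv V\ \ \bv 0)$ and whose hidden matrices are square and satisfy
$\prod_i\sigma^i_{\min}\ge\Lambda$.
\end{lemma}

\subsection{The inequality with $u_{\min}$ fails for sample-dependent NNs}

\begin{theorem}
\label{thm:counter}
There is a two-class distribution on two unit segments in $\bb R^{14}$ that
satisfies the covering hypothesis with $k=1$, $C_{\ca X}=2$, $\epsilon=\frac12$
and has the following property. Let $\gamma=1$ and $\alpha,\beta\in(0,1)$. For
every $m$ and every sample $S_m$, there is a ReLU NN $T$ with square invertible
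hidden matrices such that
\begin{enumerate}[(i),noitemsep]
\item $T$ is $\frac12$-robust and satisfies Assumption~\ref{asp:mono};
\item $u_{\min}\ge1$;
\item every example has margin at least $\alpha$, and
$\GE(T)\ge1-\alpha-\beta$.
\end{enumerate}
\end{theorem}

\paragraph{Failure with probability one.}
Take $\alpha=\beta=0.1$, $m=100$ and $\eta=\frac12$. With $u=u_{\min}$, the
right side of \eqref{eq:bound} is $\sqrt{(\log2)/10}<0.27$, while
$\GE(T)\ge0.8$ for every sample. Because the hidden matrices are invertible, the
failure does not depend on any convention about zero singular values or
rectangular matrices.

\paragraph{Optimality of the margin term.}
In Theorem~\ref{thm:counter}, $u=\alpha$ is a valid margin lower bound. Letting
$\beta\to0$ and $m\to\infty$ shows that the term $1-u/\gamma$ in
Theorem~\ref{thm:main}(b) cannot be lowered at any value of
$u/\gamma\in(0,1)$.

\subsection{A spectral margin bound holds for leaky activations}

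Formula \eqref{eq:umin} becomes valid, up to an explicit factor, when a change
of input can move the features in every direction.

\begin{proposition}
\label{prop:leaky}
Let $g(r)=\max\{r,\kappa r\}$ with $0<\kappa\le1$, and let
$\bv W_1,\dots,\bv W_{L-1}$ have full row rank. Then $\kappa^{L-1}u_{\min}$ is a
margin lower bound. For robust NNs of this kind, Theorem~\ref{thm:main}(b)
therefore applies with $u=\kappa^{L-1}u_{\min}$.
\end{proposition}

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2017)]{Bartlett2017}
P.~Bartlett, D.~J. Foster and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.

\bibitem[Behrmann et~al.(2018)]{Behrmann2018}
J.~Behrmann, S.~Dittmer, P.~Fernsel and P.~Maa{\ss}.
Analysis of invariance and robustness via invertibility of ReLU-networks.
arXiv:1806.09730, 2018.

\bibitem[Berend and Kontorovich(2012)]{Berend2012}
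D.~Berend and A.~Kontorovich.
On the convergence of the empirical distribution. arXiv:1205.6711, 2012.

\bibitem[Dinh et~al.(2017)]{Dinh2017}
L.~Dinh, R.~Pascanu, S.~Bengio and Y.~Bengio.
Sharp minima can generalize for deep nets. \emph{ICML}, 2017.

\bibitem[Hanin and Sellke(2017)]{Hanin2017}
B.~Hanin and M.~Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278, 2017.

\bibitem[Kawaguchi et~al.(2022)]{Kawaguchi2022}
K.~Kawaguchi, Z.~Deng, K.~Luh and J.~Huang.
Robustness implies generalization via data-dependent generalization bounds.
\emph{ICML}, 2022.

\bibitem[Madry et~al.(2018)]{Madry2018}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu.
Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.

\bibitem[McDiarmid(1989)]{McDiarmid1989}
C.~McDiarmid. On the method of bounded differences.
In \emph{Surveys in Combinatorics}, LMS Lecture Note Series 141, 148--188, 1989.

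\bibitem[Nguyen et~al.(2018)]{Nguyen2018}
Q.~Nguyen, M.~C. Mukkamala and M.~Hein.
Neural networks should be wide enough to learn disconnected decision regions.
\emph{ICML}, 2018.

\bibitem[Nouiehed and Razaviyayn(2018)]{Nouiehed2018}
M.~Nouiehed and M.~Razaviyayn.
Learning deep models: critical points and local openness. arXiv:1803.02968, 2018.

\bibitem[Puthawala et~al.(2020)]{Puthawala2020}
M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c and M.~de~Hoop.
Globally injective ReLU networks. arXiv:2006.08464, 2020.

\bibitem[Sokoli\'c et~al.(2017)]{Sokolic2017}
J.~Sokoli\'c, R.~Giryes, G.~Sapiro and M.~R.~D. Rodrigues.
Robust large margin deep neural networks.
\emph{IEEE Transactions on Signal Processing}, 65, 2017.

\bibitem[Szegedy et~al.(2014)]{Szegedy2014}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow and
R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.

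\bibitem[Than et~al.(2024)]{Than2024}
K.~Than, D.~Phan and G.~Vu.
Gentle local robustness implies generalization. arXiv:2412.06381, 2024.

\bibitem[Wen et~al.(2020)]{Wen2020}
Y.~Wen, S.~Li and K.~Jia.
Towards understanding the regularization of adversarial robustness on neural
networks. \emph{ICML}, PMLR 119:10225--10235, 2020. arXiv:2011.07478.

\bibitem[Xu and Mannor(2012)]{Xu2012}
H.~Xu and S.~Mannor. Robustness and generalization.
\emph{Machine Learning}, 86:391--423, 2012.

\bibitem[Zhang et~al.(2017)]{Zhang2017}
C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht and O.~Vinyals.
Understanding deep learning requires rethinking generalization.
\emph{ICLR}, 2017.

\end{thebibliography}

\appendix
\section*{Appendices}

\section{Related works}
\label{app:related}

\paragraph{Generalization from robustness.}
The closest earlier argument is that of \citet{Xu2012}, which \citet{Wen2020}
follow. It bounds the oscillation of the loss on each occupied cell, decomposes
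the risk into conditional means, and applies the Bretagnolle--Huber--Carol
inequality to the cell counts. For the ramp loss, the first step needs cells
that separate the labels: if a ball contains a confidently correct example and a
misclassified one, the oscillation is $1$. Splitting the balls by label replaces
$K$ with $K|\ca Y|$, as in \citet{Sokolic2017}. Lemma~\ref{lm:two} replaces the
first two steps with one pointwise inequality, and it avoids this factor because
it uses only $K$ bins. \citet{Kawaguchi2022} and \citet{Than2024} refine the
covering and oscillation terms of the general framework, aiming at sharper
bounds rather than shorter proofs. We know of no earlier simplification or
correction of the theorem of \citet{Wen2020}.

\paragraph{Ingredients of the proof.}
Enclosing the ramp loss between indicators is standard in margin theory; see
\citet{Bartlett2017}. Bounding the error of a histogram by variances,
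Cauchy--Schwarz and McDiarmid's inequality is also standard; see
\citet[Theorem~2]{Berend2012}. What we add is the choice of two enclosing sets
that have equal empirical mass and at most $K$ bins each.

\paragraph{Singular values and ReLU layers.}
\citet{Behrmann2018} and \citet{Puthawala2020} show that ReLU spoils the lower
Lipschitz estimates that singular values give for linear maps.
Theorem~\ref{thm:counter} draws on three known ideas: memorizing the sample
\citep{Zhang2017}, computing a running minimum in bounded width
\citep{Hanin2017}, and changing a proposed measure of generalization by
reparametrization \citep{Dinh2017}. The hypotheses of
Proposition~\ref{prop:leaky} are of the kind used by \citet{Nguyen2018}, and its
proof is a quantitative form of the composition of open maps; compare
\citet{Nouiehed2018}.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Bounded differences}

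We quote one result.

\begin{theorem}[\citealp{McDiarmid1989}]
\label{thm:mcd}
Let $\Phi$ be a measurable function of $m$ independent random variables that
changes by at most $1/m$ when any one of them is changed. For $\eta\in(0,1)$,
with probability at least $1-\eta$,
$\Phi\le\bb E\Phi+\sqrt{\log(1/\eta)/(2m)}$.
\end{theorem}

\subsection{Proof}

\begin{proof}[Proof of Lemma~\ref{lm:two}]
Put $\delta=(1-u/\gamma)_+$ and $B=\bigcup_iC_i\times\{\hat y(\bv c_i)\}$. Let
$A$ be the same union taken over the cells that contain a training input. Each
set is a union of at most $K$ bins, and $\mu_m(A)=\mu_m(B)=:q$.

By robustness, the label $\hat y(\bv c_i)$ has a largest score throughout $C_i$.
So an example outside $B$ has margin at most $0$ and loss $1$. An example in $A$
has margin at least $0$, hence at least $u$ by Definition~\ref{def:lower}, and
loss at most $\delta$. On all examples, therefore,
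\[
  \mathbf 1_A-\delta\;\le\;1-\ell\;\le\;\mathbf 1_B.
\]
Integrating against $\mu_m$ and against $\mu$ gives
\[
  q-\delta\le1-R_m\le q,\qquad q-\Delta-\delta\le1-R\le q+\Delta.
\]
Hence $|R-R_m|\le\delta+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Theorem~\ref{thm:mcd} to $R_m$ and to $-R_m$, each with $\eta/2$. This
gives Hoeffding's bound $\GE(T)\le\sqrt{\log(2/\eta)/(2m)}$ with probability at
least $1-\eta$. It is at most the square root in \eqref{eq:bound}, because
$(C_{\ca X}/\epsilon)^k\ge K\ge1$.

(b) By Cauchy--Schwarz, $\Delta^2\le K\sum_Q(\mu_m(Q)-\mu(Q))^2$, where $Q$ runs
over all bins. Thus
\[
  (\bb E\Delta)^2\le\bb E\Delta^2
  \le K\sum_Q\frac{\mu(Q)(1-\mu(Q))}m\le\frac Km.
\]
Changing one training example changes each $\mu_m(E)$, and hence $\Delta$, by at
most $1/m$. By Theorem~\ref{thm:mcd}, with probability at least $1-\eta$,
\[
  \Delta\le\sqrt{\frac Km}+\sqrt{\frac{\log(1/\eta)}{2m}}
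  \le\sqrt{\frac{\frac43K+2\log(1/\eta)}m},
\]
where the last step uses $(a+b)^2\le\frac43a^2+4b^2$. This event involves
neither $T$ nor $u$. Since $\frac43<2\log2$, Lemma~\ref{lm:two} gives
\eqref{eq:bound}.
\end{proof}

\section{Proofs for Section~\ref{sec:spectral}}
\label{app:spectral}

\begin{proof}[Proof of Lemma~\ref{lm:pad}]
For $\lambda>0$, take the hidden matrices
\[
  \bv W_1=\bv I_{2n},\qquad
  \bv W_2=\begin{pmatrix}\bv I&\bv 0\\\bv 0&-\bv I\end{pmatrix},\qquad
  \bv W_{i+2}=\begin{pmatrix}\bv A_i&\lambda\bv I\\-\lambda\bv I&\bv 0\end{pmatrix}
  \quad(1\le i\le r).
\]
The first two layers send $(\bv x,\bv x')$ to $(\bv x_+,\bv 0)$. For
$\bv h\ge0$, layer $i+2$ sends $(\bv h,\bv 0)$ to $(g(\bv A_i\bv h),\bv 0)$.
Hence $T(\bv x,\bv x')=F(\bv x_+)$. The matrices $\bv W_1$ and $\bv W_2$ are
orthogonal. The matrix $\bv W_{i+2}$ is $\lambda$ times an orthogonal matrix
plus a matrix of operator norm $\|\bv A_i\|$, so
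$\sigma^{i+2}_{\min}\ge\lambda-\|\bv A_i\|$. Take $\lambda$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{The distribution.} Let
\[
  \ca X=\bigl\{(a,b,t,1,0,\dots,0)\in\bb R^{14}:
  (a,b)\in\{(1,0),(0,1)\},\ 0\le t\le1\bigr\}.
\]
The input is uniform on $\ca X$. Its label is $1$ if $a=1$ and $2$ if $b=1$.
Each segment lies within distance $\frac12$ of its midpoint. So
$4=(C_{\ca X}/\epsilon)^k$ balls cover $\ca X\times\ca Y$, even if different
labels require different balls.

\emph{The network.} Let $t_1,\dots,t_m$ be the third coordinates of the training
inputs, and let $N=2m/\beta$. For $a,b,t,c\ge0$ define
\begin{gather*}
  p_0=c,\qquad p_j=\min\{p_{j-1},\,N|t-t_jc|\},\qquad p=p_m,\\
  F(a,b,t,c)=\bigl(\alpha a+(a-b-p)_+,\ \ \alpha b+(b-a-p)_+\bigr).
\end{gather*}
A ReLU NN of width at most $7$ without biases computes $F$ as follows. Five
units carry $a,b,t,c$ and the current $p_j$. These are nonnegative and pass
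through ReLU unchanged. Each update takes three layers, which compute in turn
\[
  r^\pm=(\pm N(t-t_jc))_+,\qquad s=(p_{j-1}-r^+-r^-)_+,\qquad p_j=(p_{j-1}-s)_+.
\]
The last hidden layer is $(a,b,(a-b-p)_+,(b-a-p)_+)$, and the output rows are
$(\alpha,0,1,0)$ and $(0,\alpha,0,1)$. Pad with zeros so that all hidden
matrices are $7\times7$, and apply Lemma~\ref{lm:pad} with $\Lambda=1$. This
gives a NN on $\bb R^{14}$ with square invertible hidden matrices and
\[
  T\bv x=F\bigl((x_1)_+,(x_2)_+,(x_3)_+,(x_4)_+\bigr),\qquad
  \prod_i\sigma^i_{\min}\ge1,\qquad\|\bv w_1-\bv w_2\|\ge\sqrt2.
\]

\emph{Claims (i) and (ii).} Put $\theta=(x_1)_+-(x_2)_+$. The first score minus
the second equals
\[
  \alpha\theta+(\theta-p)_+-(-\theta-p)_+,
\]
where $p\ge0$ depends only on $x_3$ and $x_4$. For fixed $p$, this is an odd,
strictly increasing function of $\theta$. Thus all examples are classified
correctly, and the decision boundary is $D\times\bb R^{12}$. The nearest
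boundary point to any $\bv x\in\ca X$ is obtained by replacing $(x_1,x_2)$ with
$(\frac12,\frac12)$. Its distance is $1/\sqrt2>\frac12$, so $T$ is
$\frac12$-robust. Along the segment to that point, $p$ is constant and
$|\theta|$ decreases from $1$ to $0$, so Assumption~\ref{asp:mono} holds.
Finally, $u_{\min}\ge\sqrt2\cdot1\cdot(1/\sqrt2)=1$.

\emph{Claim (iii).} On $\ca X$ we have $p=\min\{1,N\min_j|t-t_j|\}$, and an
example has margin $\alpha+1-p\ge\alpha$. At training examples $p=0$, so
$R_m=0$. Outside a set of $t$ of measure at most $2m/N=\beta$, we have $p=1$ and
loss $1-\alpha$. Hence $\GE(T)=R\ge(1-\alpha)(1-\beta)\ge1-\alpha-\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leaky}]
Write $O(\bv h,r)$ for the open ball with center $\bv h$ and radius $r$. The
matrix $\bv W_i$ has a right inverse of norm $1/\sigma^i_{\min}$, and $g$ is a
bijection whose inverse is $(1/\kappa)$-Lipschitz. So the image of $O(\bv h,r)$
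under layer $i$ contains $O(g(\bv W_i\bv h),\kappa\sigma^i_{\min}r)$. Let $T'$
be the composition of the hidden layers. By induction,
\[
  T'\bigl(O(\bv x,v_{\min})\bigr)\supseteq O(T'\bv x,\rho),\qquad
  \rho=\kappa^{L-1}v_{\min}\prod_{i=1}^{L-1}\sigma^i_{\min}.
\]
We may assume $v_{\min}>0$, since $0$ is always a margin lower bound. Let
$(\bv x,y)$ be an example of nonnegative margin with $\bv x$ in an occupied
ball. The ball $O(\bv x,v_{\min})$ misses the decision boundary, so the
continuous function $\ca M(T\,\cdot\,,y)$ has no zero on it and is positive
throughout. For each $y'\ne y$, it follows that
$(\bv w_y-\bv w_{y'})^\top\bv h>0$ for all $\bv h\in O(T'\bv x,\rho)$. Taking
the infimum over $\bv h$ gives
$(\bv w_y-\bv w_{y'})^\top T'\bv x\ge\rho\|\bv w_y-\bv w_{y'}\|$. Minimizing
over $y'$ gives $\ca M(T\bv x,y)\ge\kappa^{L-1}u_{\min}$.
\end{proof}

\end{document}
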